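\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Info}{\mathcal{I}}
\newcommand{\ind}{\mathbf{1}}

\title{Supervised screening before tests of treatment effect heterogeneity in randomised controlled trials: a proof without covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A search for treatment interactions in a randomised trial can gain power if the covariates are first screened by their main effects.
Wu and Holmes justify this with a theorem on generalised linear models: in the absence of interaction, the standardised main effects are asymptotically independent of the standardised differences between arms.
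Existing proofs obtain a joint normal limit for the two fits and show that a block of its covariance matrix vanishes.
In this article we give a proof that needs neither step.
An interaction test has the same null behaviour whatever the main effects are, and a one-line likelihood ratio identity, in the manner of Basu's theorem, turns this into independence.
The one argument covers non-canonical links, unknown dispersion, estimated standard errors with non-zero main effects, and any valid second-stage test.
\end{abstract}

\section{Introduction}

Randomised controlled trials often record many more baseline variables than can be tested for interaction with treatment at reasonable power.
Wu and Holmes \cite{wu} propose to rank the variables in an additive generalised linear model (GLM) and to test only the leading ones.
The outcomes are then used twice, and their theorem 1 asserts that this does no harm, because the statistics of the two stages are asymptotically independent under the null hypothesis.
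They argue by a matrix calculation with the re-weighted least squares formulae for three designs.\footnote{One step inverts the $n\times n$ matrix $XX\T$, which is singular once there are more patients than columns in the design $X$. Nothing from that calculation is used here.}

Similar schemes were developed earlier in genetics \cite{koop}.
The shortest argument we know in that literature is due to Dai et al.\ \cite{dai}, for nested GLMs with a canonical link.
They linearise both estimators, apply a joint central limit theorem, and find a zero block in a product of three matrices.
The same orthogonality is classical in constrained likelihood theory \cite{aitchison}, and Hausman's lemma \cite{hausman} derives it from joint normality and efficiency.
Wang et al.\ \cite{wang} extend the covariance approach to ridge screening in linear models.

Further work is needed to pass from the estimators to the statistics used in practice.
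Jonker et al.\ \cite{jonker} give a separate argument for an unknown error variance, and reach the Wald statistics by assuming that the screened main effects vanish.
When they do not vanish, the noise in the standard errors is not negligible, as Duan et al.\ \cite{duan} point out.

In this article we replace the joint analysis of the two fits by a single identity.
The idea is that of Basu \cite{basu}, who showed that a statistic with a parameter-free distribution is independent of a complete sufficient statistic.
We take it to the limit by Le Cam's change-of-measure technique \cite[chapter 6]{vdv}, which also underlies the convolution theorem \cite{hajek}.
The principle is therefore not new.
In particular, Sweeting \cite{sweeting} obtains normal limits for maximum likelihood estimators (MLEs) given asymptotically ancillary statistics, and Chen and Santos \cite{chen} study the related orthogonality of specification tests and efficient estimators.
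Our contribution is to show that an elementary form of the principle, proved here in a few lines, gives the whole screening theorem.

\section{Screening on main effects ahead of the interaction test}

\subsection{Analysis scheme}

Patient $i=1,\dots,n$ has interaction candidates $x_i\in\mathbb{R}^p$, other covariates $c_i$, and an indicator $a_i$ equal to 1 on arm A and 0 on arm B.
We condition on all of these, and the arms need not be balanced.
The outcomes $y_i$ are independent and follow a GLM with $\E y_i=g(\eta_i)$.

\subsubsection{First stage: the additive fit}

The additive model is
\begin{equation}
\eta_i=\mu+x_i\T\beta+a_i\theta+c_i\T\beta_{\mathrm{C}}.
\label{eq:add}
\end{equation}
Let $\gamma$ collect its parameters, including the dispersion if that is unknown, and let $\hat\gamma$ be the MLE.
The standardised main effects are
\[
Z_n=\bigl(\hat\beta_j/\mathrm{se}(\hat\beta_j)\bigr)_{j\le p},
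\]
with standard errors taken from the Fisher information at $\hat\gamma$.
A rule $s_n$ then selects a non-empty set $\hat J=s_n(Z_n)\subseteq\{1,\dots,p\}$.

Limit laws say nothing about arbitrarily irregular rules, so we ask that near-ties be rare:
\begin{equation}
\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ P(s_n\text{ is not constant within distance $\varepsilon$ of }Z_n)=0 .
\label{eq:ties}
\end{equation}

\subsubsection{Second stage: the interaction fit}

The interaction model adds $a_ix_i\T\delta$ to \eqref{eq:add}, where $\delta=\beta_{\mathrm{A}}-\beta_{\mathrm{B}}$ is the difference between the arm-specific coefficients.
The null hypothesis is H0: $\delta=0$, and the standardised differences are
\[
T_n=\bigl(\hat\delta_j/\mathrm{se}(\hat\delta_j)\bigr)_{j\le p}.
\]
For each fixed set $J$, let $q_J$ be the p-value of an interaction test on the variables in $J$.
The standard choices are the Wald test and the likelihood ratio test (LRT) for adding the terms $a_ix_{ij}$, $j\in J$, to \eqref{eq:add}.
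The analyst reports $q_{\hat J}$.

\subsection{On the large-sample assumptions}\label{sec:reg}

Like \cite{wu}, we work with a correctly specified model of fixed dimension to which ordinary likelihood asymptotics apply.
We make that assumption explicit.
Write $\psi=(\gamma,\delta)$, let $\ell$ be the log-likelihood, and let the true value $\psi^*=(\gamma^*,0)$ be an interior point.
Let $P_h$ be the law of the outcomes at the \emph{null} parameter $\psi_n=(\gamma^*+h/\sqrt n,\,0)$, and put $P=P_0$.
Convergence in distribution is written $\Rightarrow$.
We assume that there is a positive definite matrix $\Info$ such that, under each $P_h$:
\begin{itemize}
\item[R1.] The score satisfies $n^{-1/2}\nabla\ell(\psi_n)\Rightarrow\mathcal{N}(0,\Info)$.
\item[R2.] The matrix $-n^{-1}\nabla^2\ell$ tends to $\Info$ in probability, uniformly on balls shrinking to $\psi^*$. The average Fisher information tends to $\Info$ at $\psi^*$ and is Lipschitz near $\psi^*$, uniformly in $n$.
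\item[R3.] Maximum likelihood is consistent: $\{\psi:\ell(\psi)\ge\ell(\psi_n)\}$ shrinks to $\psi^*$ in probability.
\end{itemize}
Appendix B verifies R1--R3 under the usual conditions on a GLM.

Call a test \emph{valid} if its p-value is asymptotically uniform under every $P_h$.
This is a property of the test without screening.
The Wald test and the LRT above are valid.

\section{Theory}

The vector $Z_n$ diverges when $\beta\ne0$, so we state independence in a form that needs no centring.

\begin{theorem}\label{thm}
Assume H0 and R1--R3.
\begin{itemize}
\item[(i)] $Z_n$ and $T_n$ are asymptotically independent:
\[
\Cov\bigl(F_n(Z_n),\ \ind\{T_n\in C\}\bigr)\to0
\]
for every Borel set $C$ with Lebesgue-null boundary and all functions $F_n$ that are bounded and Lipschitz uniformly in $n$.
The same is true when $\hat\beta_j$ is centred at its true value in the definition of $Z_n$.
\item[(ii)] Selection does not bias the second stage. If the tests $q_J$ are valid and the rule satisfies \eqref{eq:ties}, then for every $J$ and $0<\alpha<1$,
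\[
P(\hat J=J,\ q_J\le\alpha)-\alpha P(\hat J=J)\to0,
\qquad\text{and so}\qquad
P(q_{\hat J}\le\alpha)\to\alpha .
\]
\end{itemize}
\end{theorem}
Proof: See Appendix A, which also treats linear transformations of the covariates.

\medskip
Part (i) contains the customary formulation.
Taking $F_n(z)=F(z-m_n)$ shows that, whenever $Z_n-m_n$ has a limit law for some constants $m_n$, the pair $(Z_n-m_n,T_n)$ converges to a pair of independent vectors.

The reason for the theorem is as follows.
Let $E$ be an event determined by the second-stage statistic.
Moving the main effects leaves H0 true, so in the limit it does not change the probability of $E$.
Conditioning on $E$ therefore leaves the likelihood ratios of the additive model unchanged, and those ratios determine the limit law of $\hat\gamma$.

Condition \eqref{eq:ties} is mild for the rule that keeps the $K$ largest $|Z_{nj}|$.
If two variables both have zero main effect, their statistics have a non-singular normal limit.
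If their limits of $|Z_{nj}|/\sqrt n$ differ, the gap between them diverges.
So the condition needs checking only when two non-zero limits coincide exactly.
Part (ii) also allows the number of selected variables to depend on $Z_n$, provided each test uses its own degrees of freedom.

\section{Two examples}

\subsection{The normal linear model}

Here $T_n$ is unchanged when the outcome vector is multiplied by a positive constant or shifted by an additive mean.
Its null law is thus exactly free of $\gamma$.
The MLE $\hat\gamma$, which includes the variance, is complete and sufficient under H0, so Basu's theorem gives exact independence.
Appendix A is the large-sample form of this observation.

\subsection{Dropping the unselected main effects}

The proof in \cite{wu} compares models with the same main effects, as we do.
The scheme in section 2.1.2 of that paper also drops the main effects of the unselected variables.
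Part (ii) covers the reduced test whenever it is valid, but it need not be valid.

Take binary $x_1,x_2,a$ with the eight cells equally replicated, and a binary outcome with odds $9^{x_1+x_2+a-1}$.
This is an additive logistic model.
After pooling over $x_2$, the odds at $x_1+a=0,1,2$ are $3/7$, $7/3$ and $387/23$.
The reduced model is saturated in $(x_1,a)$, so its interaction estimate tends to
\[
\log\frac{(387/23)(3/7)}{(7/3)^2}\approx0.28 .
\]
By symmetry the same holds for $x_2$.
Whichever variable is kept, and however it is chosen, the reduced test rejects with probability tending to one.
The failure comes from omitting a main effect, and no independence theorem could remove it.

\section{Discussion}

The covariance proof has three steps beyond the theory of a single model: a joint normal limit for the two fits, the evaluation of their cross-covariance, and the passage from zero covariance to independence.
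The identity \eqref{eq:key} replaces all three.
It uses no formula for the second-stage statistic, and not even its normality.
This is why the standardised differences, the Wald test and the LRT are handled together, and why the link, the dispersion and the design matrix never enter.
In exchange, the single-model theory is used at $\gamma^*+h/\sqrt n$ as well as at $\gamma^*$, which does not alter its proof.

Like the original, theorem \ref{thm} concerns a fixed number of covariates and selection through the additive MLE.
We make no claim about screening by boosting, or about misspecified first-stage models, for which estimating equations remain useful \cite{dai,jonker}.

\appendix
\section*{Supplementary Materials}

\section{Appendix A: Proof of theorem 1}

\subsection*{What is used about each model}

Put $u_n=\sqrt n(\hat\gamma-\gamma^*)$ and $L_n(h)=dP_h/dP$, and let $I$ be the $\gamma$-block of $\Info$.
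We use one textbook fact about each model.
Both are derived in Appendix B.

\paragraph{Additive model.} Under $P$,
\begin{equation}
u_n\Rightarrow\mathcal{N}(0,I^{-1}),\qquad
\log L_n(h)=h\T Iu_n-\tfrac12h\T Ih+o_p(1).
\label{eq:quad}
\end{equation}

\paragraph{Interaction model.} $T_n$ has the same absolutely continuous limit law under every $P_h$.

\medskip
We also use two standard properties of convergence in distribution.
If non-negative integrable variables satisfy $W_n\Rightarrow W$, then $\E W_n\to\E W<\infty$ if and only if the $W_n$ are uniformly integrable \cite[theorems 3.5 and 3.6]{bill}.
If random vectors converge in distribution, then expectations converge uniformly over functions with a common bound and Lipschitz constant \cite[theorem 11.3.3]{dudley}.

\subsection*{The argument}

\begin{lemma}\label{lem}
Let $E_n$ be events such that $P_h(E_n)$ has the same positive limit for every $h$.
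Then $u_n\Rightarrow\mathcal{N}(0,I^{-1})$ also under $P(\,\cdot\mid E_n)$.
\end{lemma}
Proof: By the definition of a likelihood ratio,
\begin{equation}
\E\bigl[L_n(h)\mid E_n\bigr]=\frac{P_h(E_n)}{P(E_n)}\longrightarrow1 .
\label{eq:key}
\end{equation}
Under $P$, the variable $L_n(h)$ has mean one, and by \eqref{eq:quad} so does its log-normal limit.
Hence it is uniformly integrable.
Conditioning on $E_n$ inflates probabilities by at most a bounded factor, so it preserves uniform integrability, tightness and $o_p(1)$ terms.
By \eqref{eq:quad} and \eqref{eq:key}, any subsequential limit $u$ of $u_n$ given $E_n$ therefore satisfies
\[
\E\exp\bigl(h\T Iu-\tfrac12h\T Ih\bigr)=1\quad\text{for all }h .
\]
So $u$ has the moment generating function of $\mathcal{N}(0,I^{-1})$. \hfill$\square$

\paragraph{Proof of (i).}
We have $Z_n=\sqrt n f_n(\hat\gamma)$, where $f_{nj}(\gamma)=\beta_j/\sqrt{[I_n(\gamma)^{-1}]_{jj}}$ and $I_n$ is the average Fisher information of the additive model.
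For the centred version, replace $\beta_j$ by $\beta_j-\beta_j^*$.
By R2, the $f_n$ are uniformly Lipschitz on a ball about $\gamma^*$ for large $n$.
We may extend them from that ball with the same constant, since $\hat\gamma$ lies in it with probability tending to one.
Then $Z_n=\sqrt n f_n(\gamma^*+u_n/\sqrt n)$ is a uniformly Lipschitz function of $u_n$.
For events as in lemma \ref{lem}, $u_n$ has the same limit with and without conditioning, and so
\begin{equation}
\Cov\bigl(F_n(Z_n),\ind_{E_n}\bigr)=P(E_n)\bigl\{\E[F_n(Z_n)\mid E_n]-\E F_n(Z_n)\bigr\}\to0 .
\label{eq:cov}
\end{equation}
Take $E_n=\{T_n\in C\}$, whose probability has the same limit under every $P_h$.
If that limit is zero, the claim is trivial. \hfill$\square$

\paragraph{Proof of (ii).}
Apply \eqref{eq:cov} with $E_n=\{q_J\le\alpha\}$ and
$F_n(z)=\max\{0,\,1-\mathrm{dist}(z,s_n^{-1}(J))/\varepsilon\}$.
Outside the event in \eqref{eq:ties}, $F_n(Z_n)=\ind\{\hat J=J\}$.
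Let $n\to\infty$, then let $\varepsilon\downarrow0$, and sum over the finitely many $J$. \hfill$\square$

\subsection*{Extension to linear transformations of the covariates}

\paragraph{Fixed transformations.}
Replace $x_i$ by $V\T x_i$ in both models, where $V$ has full column rank.
The null hypothesis is now that the transformed additive model holds, which is H0 itself when $V$ is invertible.
The new models are linear submodels containing the true parameter.
They inherit R1--R3, so theorem \ref{thm} applies as it stands.

\paragraph{Principal components.}
The loadings form an orthogonal matrix $V_n$, which is non-random given the covariates.
By compactness it suffices to treat subsequences along which $V_n$ converges.
Along these, Appendix B again gives second-stage limits that are free of $h$.
The standardised $V_n\T\hat\beta$ is still a uniformly Lipschitz function of $u_n$, so the proof is unchanged.

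\paragraph{The internal risk score.}
Wu and Holmes also consider $V=\hat\beta$, which depends on the outcomes.
By Appendix B, $D_n=\sqrt n\hat\delta\Rightarrow D\sim\mathcal{N}(0,\Sigma)$ under every $P_h$.
Lemma \ref{lem} with $E_n=\{D_n\in C\}$ shows that $(u_n,D_n)$ converges to an independent pair.
Put $v_n=\hat\beta$ if $\beta^*\ne0$, and $v_n=\sqrt n\hat\beta$ otherwise.
Then $(v_n,D_n)\Rightarrow(v,D)$, with $v$ almost surely non-zero and independent of $D$.
By \eqref{eq:lrt} below, the LRT statistic for adding the term $a_ix_i\T\hat\beta$ to \eqref{eq:add} converges to $\|\Pi_vD\|^2$, which is $\chi^2_1$ given $v$.

Suppose that the main effects of $x_i$ are also collapsed to the risk score.
The null maximum is still attained at $\hat\gamma$, and the alternative maximum can only fall.
So this test too has asymptotic size at most $\alpha$.

\section{Appendix B: Standard likelihood theory}

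This appendix is the ordinary large-sample theory on which the earlier proofs also rest.
It is included so that the reader can check that a moving true parameter changes nothing.

\subsection{Consequences of R1--R3}

Consider the additive model or any of the interaction models.
Write $\hat\psi$ for its MLE, and restrict $\nabla\ell$ and $\Info$ to its coordinates.
Under $P_h$, Taylor's theorem with R2 and R3 gives
\[
0=n^{-1/2}\nabla\ell(\psi_n)-\{\Info+o_p(1)\}\sqrt n(\hat\psi-\psi_n).
\]
By R1, and by a second expansion about $\hat\psi$,
\begin{equation}
\sqrt n(\hat\psi-\psi_n)\Rightarrow\mathcal{N}(0,\Info^{-1}),\qquad
\ell(\psi)=\ell(\hat\psi)-\tfrac n2(\psi-\hat\psi)\T\Info(\psi-\hat\psi)+o_p(1),
\label{eq:std}
\end{equation}
the latter uniformly for $\psi$ within $O_p(n^{-1/2})$ of $\hat\psi$.

For the additive model under $P$, evaluating \eqref{eq:std} at $\gamma^*+h/\sqrt n$ and at $\gamma^*$ gives \eqref{eq:quad}.
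For an interaction model, it gives $D_n=\sqrt n\hat\delta\Rightarrow\mathcal{N}(0,\Sigma)$ under every $P_h$, where $\Sigma$ is the $\delta$-block of $\Info^{-1}$.
The estimated information is consistent by R2.
Hence $T_n$ has a non-singular normal limit free of $h$, and the Wald tests are valid.

For the LRT, work in the full interaction model and test $\delta=0$ against $\delta\in\mathrm{col}(V)$, where $V$ may depend on the data.
Write either constrained maximiser as $\psi_n+w/\sqrt n$.
Its log-likelihood is at least $\ell(\psi_n)$, so R1--R3 give $0\le O_p(|w|)-\frac12w\T\{\Info+o_p(1)\}w$, and hence $w=O_p(1)$.
We may therefore maximise the quadratic in \eqref{eq:std} in place of $\ell$.
Maximising over $\gamma$ leaves $\ell(\hat\psi)-\frac12\|\sqrt n\delta-D_n\|^2$, where $\|d\|^2=d\T\Sigma^{-1}d$.
The LRT statistic is thus
\begin{equation}
\|\Pi_VD_n\|^2+o_p(1),
\label{eq:lrt}
\end{equation}
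where $\Pi_V$ is the orthogonal projection onto $\mathrm{col}(V)$ for this norm.
For fixed $V$ of rank $K$ the limit is $\chi^2_K$ under every $P_h$, so the LRT is valid.

\subsection{Verification of R1--R3}

Let $y_i$ have density $\exp\{\vartheta_i\T t(y)-b(\vartheta_i)\}$ with respect to a fixed measure.
Here $\vartheta_i$ is a fixed smooth function of $\eta_i$ and the dispersion $\phi$, with values in the interior of the natural parameter space.
With known dispersion, $t(y)=y$.
The normal, gamma and inverse Gaussian families with unknown dispersion have a second component $y^2$, $\log y$ and $1/y$ respectively.
The following conditions are sufficient: the covariates are bounded, the true $(\eta_i,\phi)$ stay in a compact subset of the open domain of that function, and the average information at $\psi^*$ tends to a positive definite $\Info$.

On a small ball about $\psi^*$, the first three derivatives of the $i$th term of $\ell$ are bounded by a constant times $1+|t(y_i)|$.
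This bound has uniformly bounded third moments.
The average information $n^{-1}\sum_i\dot\vartheta_i\T b''(\vartheta_i)\dot\vartheta_i$, where $\dot\vartheta_i=\partial\vartheta_i/\partial\psi$, is uniformly Lipschitz on the ball, so it tends to $\Info$ at $\psi_n$.
Lyapunov's central limit theorem now gives R1.
By Chebyshev's inequality, $-n^{-1}\nabla^2\ell(\psi_n)\to\Info$ in probability, and $-n^{-1}\nabla^2\ell$ has a fixed Lipschitz constant with probability tending to one.
This gives R2.

It follows that, with probability tending to one, $-n^{-1}\nabla^2\ell\succeq\Info/2$ on a smaller fixed ball.
Within that ball, $\ell(\psi)\ge\ell(\psi_n)$ forces $|\psi-\psi_n|=O_p(n^{-1/2})$.
If $\ell$ is concave in some smooth parametrisation, as it is for canonical links, then $\{\psi:\ell(\psi)\ge\ell(\psi_n)\}$ is connected and R3 follows.
Otherwise R3 holds with the parameter restricted to that ball, which is the usual convention of taking the consistent root of the likelihood equations.

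\end{document}
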